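# Anonymity and Vote Timing in Online Elections With Live Tallies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study elections in which a tally is published after each of many turns. Two opposed informed voters of equal weight choose when to cast a vote of cost $c\in(0,1)$, and a crowd of uninformed voters follows the current leader. We ask whether it matters that the tally hides who voted. Let $q_1$ be the probability that an uninformed voter arrives in the first turn.

If votes are signed and parameters are generic, the informed abstention rate is at most $q_1/(1-c)$ in every weak perfect Bayesian equilibrium, for any crowd and any number of turns. If votes are anonymous, the worst case has a sharp threshold at $c=1/4$. For $c\le 1/4$, the rate is at most $2q_1$ in every Nash equilibrium, and we find the optimal constant. For each $c>1/4$, there are crowds with arbitrarily small arrival probabilities in every turn for which the two formats diverge completely. Signing makes both informed voters vote in the first turn, while anonymity admits an equilibrium in which, with probability arbitrarily close to one, neither ever votes.

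For three equal voting blocs and generic parameters, the signed bound survives anonymity when $c\le 1/2$. Freezing the tally for a final period can break it when $c>1/\sqrt2$.

## 1 Introduction

Online polls and blockchain governance systems often display a running tally. Some name the voter behind each vote, and others show only totals. Since majority rule counts every vote in the same way regardless of who cast it, the names may seem irrelevant to the outcome.

Yaish, Abramova and Böhme [YAB24] give a reason to doubt this. In their model, informed voters pay a cost to vote, and uninformed voters follow the leader. An informed voter who sees one opposing vote cannot tell who cast it. If it came from her rival, she can cancel it. If it came from an uninformed voter, her rival still holds a vote and can answer her. They analyze an anonymous tally with three voters and two turns, and find equilibria in which informed voters wait until the last minute.

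With two turns, the tally is published only once and a reply to an early vote cannot itself be answered. A live tally allows such exchanges, and it also makes the crowd that arrives before the first update small. This leads to our question:

> *When the tally is updated many times, can informed voters still afford to wait, and does the answer depend on whether the tally reveals who voted?*

### 1.1 Our Contributions

We bound informed abstention for any number of turns, over all equilibria, including mixed and asymmetric ones. Under signed tallies, abstention vanishes with $q_1$ for generic parameters. Under anonymous tallies, this is guaranteed for all crowds exactly when $c\le1/4$.

**Our model.** We keep the two informed voters of [YAB24]. We allow any finite crowd of uninformed voters, with arbitrary weights and arbitrarily correlated arrival times. Their electorate, which we call *equal blocs*, is the case of one uninformed voter of weight one.

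**Information set analysis.** A voter who knows that her rival has voted faces a stopping problem. Replying late saves the cost of a futile vote, but risks that the crowd arrives first. The solution identifies *critical* turns, the first of which we call the *effective deadline*. Anonymity changes the problem, since the vote she faces may be uninformed.

**Timing game analysis.** Our results are as follows.

- With signed tallies and generic parameters, both informed voters vote by the effective deadline unless the crowd arrives earlier. The resulting bound $q_1/(1-c)$ on the abstention rate is tight (Theorem 4.3).
- For $c\le1/4$, either tally format and every Nash equilibrium, the rate is at most $2q_1/(1+\sqrt{1-4c})$ (Theorem 4.4).
- This constant is optimal for anonymous tallies. For $c>1/4$, the rate can approach one while $q_1$ approaches zero (Theorem 4.5). The crowds that show this have two uninformed voters with unequal weights and correlated arrivals.
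- For equal blocs and generic parameters, the deadline survives anonymity whenever $c\le1/2$, and in further cases (Theorem 4.6). For a live tally followed by a blackout, we determine when the abstention bound fails, except at one boundary value (Theorem 4.7).

### 1.2 Related Work

Table 1 places our model among the closest voting models.

| Work | Timing | Costly voting | Turns |
|---|---|---|---|
| **This work** | **endogenous** | **yes** | **any** |
| [YAB24] | endogenous | yes | 2 |
| [DP14] | endogenous, with commitment | no | 2 |
| [Sch22] | endogenous | no | 2 |
| [BMP07] | exogenous | yes | any |
| [MT23] | exogenous | yes | 2 |

*Table 1: Related models of sequential voting.*

**Exogenous timing.** Battaglini, Morton and Palfrey [BMP07] study costly voting in a fixed order. Vorobyev [Vor20] compares disclosure regimes for sequential costly voting, and Mamageishvili and Tejada [MT23] study the release of interim turnout. Bhatt, Gehrlein and Valkanova [BGV26] design stopping rules for exogenously arriving votes.

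**Endogenous timing.** Dekel and Piccione [DP14] and Schmieter [Sch22] let voters choose between two periods, without voting costs. Our starting point is [YAB24]. We take from it the model, the observation that a lone vote is ambiguous, and the last-turn behavior in Proposition 3.4. To our knowledge, this model has not been analyzed beyond two turns, and its signed and anonymous versions have not been compared.

**Timing games.** Unraveling through preemption is classical [FT85], and private information is known to soften it [HS11, BM12]. The idea that a small doubt can overturn backward induction is due to Kreps, Milgrom, Roberts and Wilson [KMRW82]. In our construction, all preferences are commonly known and the doubt concerns who cast a vote. The constant $1/4$ arises from a recursion familiar in the theory of continued fractions [Wal48].

## 2 Preliminaries

**Voting mechanism.** A ballot between options $F$ and $A$ is open for $T\ge2$ turns. Votes are irrevocable, and votes within a turn are simultaneous. The option with greater total weight wins, and a fair coin breaks ties.

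**Informed voters.** Each option has one informed supporter of weight one, whom we name after it. In each turn, an informed voter who still holds her vote either casts it for her option or waits. Waiting in turn $T$ means abstaining. Her *outcome* is $1$ if her option wins and $-1$ otherwise. Her utility is her outcome, less $c\in(0,1)$ if she voted. We write $i$ and $j$ for the two informed voters, in either order.

**Uninformed voters.** The *crowd* is a finite set of voters with positive weights. Each arrives in one turn or never, according to a commonly known joint distribution that is independent of informed actions. Chance draws each turn's arrivals in that turn, conditionally on earlier arrivals. An arriving voter supports the leader of the last published tally, and flips an independent fair coin if there is no leader.

Let $q_t$ be the probability that the *first* uninformed arrival is in turn $t$, and let $Q_t=1-q_1-\dots-q_t$. We assume $Q_{T-1}>0$, and put $q_{T+1}=Q_T$ and $\rho=Q_T/Q_{T-1}$.

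**Interim tally.** After each turn, an *anonymous* tally shows the total weight cast for each option. A *signed* tally also shows who cast each vote. Voters remember all past tallies. The tally is *empty* if nobody has voted.

**Abstention rate.** We denote by $\alpha$ the expected fraction of the two informed voters who never vote.

### 2.1 Solution Concept

As in [YAB24], we use weak perfect Bayesian equilibrium (WPBE). Strategies must be optimal at every information set given beliefs, and beliefs must follow Bayes' rule at sets reached with positive probability. We impose no symmetry. Every WPBE is a Nash equilibrium, and the anonymous equilibria that we construct are also sequential equilibria [KW82].

A turn is *open* under a strategy profile if, with positive probability, the tally is empty when the turn begins.

### 2.2 Timing Game

For $s\in\{1,\dots,T,\infty\}$, define
$$d_s=Q_s-cQ_{s-1},$$
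where both $Q_s$ and $Q_{s-1}$ are read as $0$ when $s=\infty$. As Section 3 shows, $d_s$ measures the value of answering a rival's vote in turn $s$. For $t<s$,
$$d_t-d_s=(Q_t-Q_s)-c\,(Q_{t-1}-Q_{s-1}).\tag{1}$$

An instance is *generic* if $d_1,\dots,d_T,d_\infty$ are distinct. If $q_t>0$ for all $t<T$, this excludes only finitely many costs.

**Definition 2.1.** In a generic instance, turn $t$ is *critical* if $d_t>d_s$ for all $s\in\{t+1,\dots,T,\infty\}$. Let $\nu(t)$ be the maximizer of $d_s$ over this set. Thus $\nu(t)$ is the first critical turn after $t$, or $\infty$ if there is none. The *effective deadline* is $\tau=\nu(0)$.

Since $d_t=(1-c)Q_{t-1}-q_t$, the inequality $d_\tau\ge d_1$ gives
$$1-Q_{\tau-1}\le \frac{q_1}{1-c}.\tag{2}$$
This also holds for $\tau=\infty$, in which case $q_1>1-c$.

## 3 Information Set Analysis

Suppose that the tally is empty before turn $t$, and afterwards shows a single vote of weight one for $i$'s option. We call $i$ the *leader* and $j$ the *trailer*. The lead is a *bluff* if $i$ cast the vote herself, and *real* if an uninformed voter cast it. The trailer's *reply* is the turn $s\in\{t+1,\dots,T,\infty\}$ in which she would vote if the tally stayed unchanged. It may be random. Proofs omitted here and in Section 4 are in Appendix A.

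### 3.1 Sets That Follow an Informed Vote

**Proposition 3.1.** *Suppose that $i$ votes in turn $t$ on an empty tally.*

1. *For every schedule of arrivals and every strategy of $j$, the expected outcome of $i$ is nonnegative. It is zero if $j$ also votes in turn $t$.*
2. *Suppose that nobody else votes in turn $t$, and that $j$'s reply is $s$. If $s$ is finite and no uninformed voter arrives by the end of turn $s$, the expected outcome is zero. Otherwise $i$ wins.*

Consider a trailer who faces a bluff at the start of turn $u$, and who abstains once her defeat is certain. By Proposition 3.1, reply $s\ge u$ gives her expected utility
$$-1+d_s/Q_{u-1}.\tag{3}$$
A signed tally tells her that the lead is a bluff, so we obtain the following.

**Proposition 3.2.** *In every WPBE of a generic instance with a signed tally, the reply to a bluff in turn $t$ is $\nu(t)$.*

### 3.2 Sets With an Ambiguous Vote

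With equal blocs, a voter who holds her vote at a tally of one to one knows that everyone else has voted. In every WPBE she therefore votes by turn $T$ and wins. Hence only a reply in the last turn can succeed against a real lead.

**Proposition 3.3.** *Consider a WPBE of a generic equal-blocs instance with an anonymous tally, and a lead that appears in turn $t<T$. If $\nu(t)$ is finite, the reply is at least $\nu(t)$. If $\nu(t)=\infty$, the reply is $T$ or $\infty$, and it is $T$ with probability at most $c$.*

The next two facts come from the two-turn analysis of [YAB24].

**Proposition 3.4.**

1. *With equal blocs and an empty tally in turn $T$, voting raises a voter's expected outcome by $(1+\rho)/2$, whatever her rival does.*
2. *Suppose that in turn $T$ the lead is real, the trailer is sure of this, and no further uninformed voter can arrive. If the leader votes with probability $1-c$ and the trailer with probability $c$, both are indifferent. Their utilities are $1-c$ and $-1$.*

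*Proof.* In the first part, a vote adds $1$ to the expected outcome if the uninformed voter stays away, and $1/2$ if that voter arrives. In the second, the leader gets $1-c$ from either action. The trailer gets $-1$ by abstaining and $-(1-c)-c=-1$ by voting. ∎

## 4 Timing Game Analysis

### 4.1 Utility of Voting and Waiting

Fix a strategy profile, and suppose that the tally is empty at the start of turn $t$. A voter's *surplus* is $Q_{t-1}(U+c)$, where $U$ is her conditional expected utility. If both informed voters vote, each has surplus zero. We denote the surplus of $i$ by:

- $V_t^i$ if she votes and her rival waits;
- $Y_t^i$ if she waits and her rival votes;
- $X_t^i$ if both wait;
- $W_t^i$ if both follow the profile, with $W_{T+1}^i=cQ_T$.

The two outcomes cancel. Hence *the two surpluses sum to $cQ_{t-1}$ times the expected number of informed voters who abstain*. In particular, $W_1^F+W_1^A=2c\alpha$.

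**Proposition 4.1.** *For any crowd, tally format and strategy profile, let $s$ be $j$'s reply to a bluff by $i$ in turn $t$. Then*

1. $V_t^i\ge \mathbb E[Q_t-Q_s]\ge q_{t+1}$;
2. $Y_t^j\le \mathbb E[d_s]-d_t$ *and* $Y_t^j\le cq_t-(1-c)V_t^i$;
3. $X_t^F+X_t^A\le 2cq_t+W_{t+1}^F+W_{t+1}^A$.

Now consider an open turn of a Nash equilibrium, in which $i$'s rival votes with probability $p$. Then $W_t^i\ge(1-p)V_t^i\ge0$, and the first inequality is an equality if $i$ votes with positive probability. If $i$ waits with positive probability, then
$$W_t^i=pY_t^i+(1-p)X_t^i\ \ge\ (1-p)V_t^i.\tag{4}$$

For equal blocs we can also bound each voter's surplus separately.

**Proposition 4.2.** *Consider a WPBE of a generic equal-blocs instance with an anonymous tally. Let $t<T$ be an open turn in which $j$ waits with positive probability and $i$ votes with probability $p$. Then*
$$W_t^j\le p\,(d_{\nu(t)}-d_t)+(1-p)\,(cq_t+W_{t+1}^j).$$

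### 4.2 Equilibria Analysis

**Signed tallies.** We first show that the effective deadline deserves its name.

**Theorem 4.3.** *Consider a generic instance with any crowd and a signed tally. In every WPBE, if $\tau$ is finite, both informed voters vote by turn $\tau$ unless an uninformed voter arrives before it. Consequently,*
$$\alpha\le\frac{q_1}{1-c}.$$
*For every $c$ and every $q_1\in(0,1-c)$, this bound can be approached arbitrarily closely.*

By (1), $d_t-d_{t+1}=q_{t+1}-cq_t$. So if $q_1<1-c$ and $q_{t+1}>cq_t$ for all $t<T$, then $\tau=1$, and both informed voters vote immediately.

**Anonymous tallies.** Define
$$\beta(c)=\frac{1+\sqrt{1-4c}}2\quad\text{for }c\le\tfrac14,\qquad \beta(c)=0\quad\text{for }c>\tfrac14 .$$
The next two theorems form our main result.

**Theorem 4.4.** *Let $c\le1/4$. For any crowd, any $T$ and either tally format, every Nash equilibrium satisfies*
$$\alpha\le q_1/\beta(c)\le 2q_1 .$$

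**Theorem 4.5.** *Let $c\in(0,1)$, $a\in(\beta(c),1-c)$ and $\varepsilon>0$. There is a generic instance with two uninformed voters, $q_1=a$ and $\max_{t\le T}q_t\le a+\varepsilon$, in which:*

1. *with a signed tally, both informed voters vote in turn 1 in every WPBE;*
2. *with an anonymous tally, there is a sequential equilibrium in which, with probability at least $1-\varepsilon$, neither informed voter ever votes.*

For $c\le1/4$, letting $a$ decrease to $\beta(c)$ shows that the constant in Theorem 4.4 is optimal. For $c>1/4$, we may take $a$ arbitrarily small.

The threshold has a simple source. Write $h_t=q_t/Q_{t-1}$. A bluff that is answered at once gains $q_{t+1}$, while waiting can save $cQ_{t-1}$. Deterring the bluff thus requires $(1-h_t)h_{t+1}\le c$. Since $h(1-h)$ peaks at $1/4$, the rate $h_t$ can climb gradually from near $0$ to near $1-c$ precisely when $c>1/4$. A signed tally then still unravels from the last critical turn, where a bluff goes unanswered. Anonymity protects that turn, because a rare uninformed vote gives the trailer a reason to reply.

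*Example.* Let $c=1/2$, $T=3$ and $(q_1,q_2,q_3)=(0,0.4,0.32)$. At most one uninformed voter arrives. With probability $0.1$, a voter of weight one arrives in turn 2. Every other arrival has weight three. Here $(d_1,d_2,d_3)=(0.5,0.1,-0.02)$, so signing forces $\alpha=0$. Under anonymity, the profile in the proof of Theorem 4.5 has $\alpha=0.95$. Waiting yields surpluses $0.475,\ 0.475,\ 0.3$ in the three turns, while voting yields $0.4,\ 0.46,\ 0.28$.

**Equal blocs.** The electorate of [YAB24] resists anonymity at higher costs.

**Theorem 4.6.** *Consider a generic equal-blocs instance with an anonymous tally. Suppose that at least one of the following holds:*
$$\text{(a) }\rho>2c-1,\qquad\text{(b) }\rho=0,\qquad\text{(c) }d_{T-1}>cQ_T.$$
*This is always the case when $c\le1/2$. Then in every WPBE, no turn after $\tau$ is open, both informed voters vote in turn $\tau$ if it is open, and $\alpha\le q_1/(1-c)$.*

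Under the hypotheses of Theorem 4.3 or 4.6, the last turn can be open only if $\tau\ge T$. By (2), this requires
$$q_1\ge(1-c)(q_1+\dots+q_{T-1}).$$
The condition is automatic for $T=2$, the setting of the last-minute equilibria of [YAB24]. With equal positive arrival probabilities, it fails as soon as $T>1+1/(1-c)$.

Finally, consider a tally that is live for a while and is then frozen until the ballot closes. We model the blackout as the last turn.

**Theorem 4.7.** *Fix $c,\kappa\in(0,1)$ and $\rho\in[0,1]$. Consider generic equal-blocs instances with an anonymous tally, $Q_{T-1}=\kappa$, $Q_T=\rho\kappa$, and $0<q_t\le\delta$ for all $t<T$. For all sufficiently small $\delta$:*

1. *if $\rho<(1-c)/c$ or $\rho>2c-1$, every WPBE has $\alpha\le\delta/(1-c)$;*
2. *if $(1-c)/c<\rho\le2c-1$, there is a sequential equilibrium in which no informed voter votes on an empty tally, and $\alpha=(1+\kappa)/2$.*

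*The interval in the second case is nonempty exactly when $c>1/\sqrt2$.*

With a signed tally, the same instances always have $\alpha\le\delta/(1-c)$.

## 5 Conclusion

With one informed voter on each side and generic parameters, a signed tally whose first update comes early enough makes informed turnout nearly complete. An anonymous tally gives this guarantee for all crowds exactly when $c\le1/4$. Above that cost, hiding names can move informed turnout from complete to almost none.

We leave two questions open. For equal blocs and $c>1/2$, we have not classified all arrival distributions. Our arguments also use the fact that each side acts as a single voter, so they do not cover free riding among several informed allies.

## Appendix A: Proofs

### Proof of Proposition 3.1

Fix the arrivals, and give each uninformed voter a coin in advance. Compare the actual play with a benchmark in which $j$ also votes in turn $t$. Given the coin, an uninformed vote is a nondecreasing function of $i$'s lead. The net informed vote for $i$ is zero in the benchmark and nonnegative in the actual play. By induction on turns, $i$'s actual lead is at least her benchmark lead. Reversing all coins negates the benchmark lead, so the benchmark has expected outcome zero. This proves the first part.

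For the second, suppose that an uninformed voter arrives no later than the reply. That voter supports $i$, whose lead then stays positive even if $j$ votes. All later arrivals also support $i$, so she wins. She also wins if nobody else ever votes. In the remaining case, the tally is tied after the reply and both informed votes are spent. The expected outcome is then zero by symmetry. ∎

### Proof of Proposition 3.3

Let $u<T$ be a noncritical turn in which the lead is unchanged. Against a real lead, voting in $u$ gives the trailer $-1-c$, the lowest possible utility. Against a bluff, (3) shows that reply $\nu(u)$ is strictly better than reply $u$. So if she assigns positive probability to a bluff, reply $\nu(u)$ is strictly better overall. If she does not, abstaining is strictly better. In either case she does not vote in $u$. All turns strictly between $t$ and $\nu(t)$ are noncritical, which proves the claims about the range of the reply.

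Now let $\nu(t)=\infty$, so that $d_T<0$. Suppose that the trailer votes in turn $T$ with probability $x>c$. A real leader then votes in turn $T$, since $1-c>1-x$. The trailer's vote thus changes her utility by $-c$ against a real lead, and by $d_T/Q_{T-1}<0$ against a bluff. She strictly prefers to abstain, a contradiction. ∎

### Proof of Proposition 4.1

Suppose that $i$ votes and $j$ waits. Then $V_t^i$ is $Q_{t-1}$ times $i$'s expected outcome. By Proposition 3.1, arrivals in turn $t$ contribute a nonnegative amount, and the remaining events contribute $\mathbb E[Q_t-Q_s]$. This proves the first part.

The outcome of $j$ is the negative of that of $i$, and $j$ votes whenever $s$ is finite and no uninformed voter arrives before $s$. Hence
$$Y_t^j\le cQ_{t-1}-V_t^i-c\,\mathbb E[Q_{s-1}].$$
Substituting $V_t^i\ge\mathbb E[Q_t-Q_s]$ gives the first bound of the second part. Substituting $\mathbb E[Q_{s-1}]\ge\mathbb E[Q_s]\ge Q_t-V_t^i$ gives the other.

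For the third part, suppose that both wait. If the crowd first arrives in turn $t$, at most two informed voters abstain. Otherwise play continues from an empty tally. ∎

### Proof of Proposition 4.2

Condition on $j$ waiting, and multiply all conditional probabilities by $Q_{t-1}$. Put $w=(1-p)q_t/2$. Four events contribute to $j$'s expected utility.

1. Voter $i$ votes and the uninformed voter arrives. By Proposition 3.1, this contributes at most $0$.
2. Voter $i$ waits and the uninformed voter supports $j$. This contributes at most $w$.
3. Nobody votes. This contributes $(1-p)(W_{t+1}^j-cQ_t)$.
4. Voter $j$ trails by one vote. The lead is real with weight $w$, and is a bluff with weight $pQ_t$.

We claim that the last event contributes at most $-w-pQ_t+p\,d_{\nu(t)}$. If it has weight zero, then $w=p=0$ and the claim is trivial. Otherwise, all pure continuation plans that $j$ uses with positive probability are optimal, so it suffices to bound one of them.

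Against a bluff, every plan contributes at most $p(-Q_t+d_{\nu(t)})$, by (3). Against a real lead, a plan whose reply is not $T$ gives utility at most $-1$. If $j$ uses no such plan, she replies in turn $T$ for sure. A real leader then votes by turn $T$, and $j$ again gets at most $-1$. This proves the claim.

Adding the four contributions and $cQ_{t-1}$ gives the stated bound. ∎

### Proof of Theorem 4.3

**Critical turns.** We claim that both informed voters vote in every open critical turn. Otherwise, let $t$ be the last open critical turn in which they do not both vote for sure, and put $\sigma=\nu(t)$.

By Proposition 4.1, $Y_t^i\le d_\sigma-d_t<0$ for both voters. If one voted for sure, so would the other. Hence both wait with positive probability. Then (4) and Propositions 3.2 and 4.1 give
$$X_t^i\ge V_t^i\ge Q_t-Q_\sigma\qquad\text{for both }i.$$

Suppose that both wait in turn $t$, that $\sigma$ is finite, and that no uninformed voter arrives before $\sigma$. Then both vote by turn $\sigma$, in one of three ways:

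- they vote together before $\sigma$;
- one votes alone before $\sigma$, and the other replies in $\sigma$ by Proposition 3.2;
- the tally is still empty in $\sigma$, and both vote by the choice of $t$.

Therefore $X_t^F+X_t^A\le2c(Q_{t-1}-Q_{\sigma-1})$. This bound holds trivially if $\sigma=\infty$. By (1), it is strictly less than $2(Q_t-Q_\sigma)$, a contradiction.

**The bound.** The same three cases, applied from the start of the game with $\sigma=\tau$, prove the first assertion. Hence $\alpha\le1-Q_{\tau-1}$, and (2) applies.

**Tightness.** Let the crowd be one voter of weight three, whose arrival decides the election. Let the informed voters vote on an empty tally exactly in critical turns, and play optimally elsewhere. In a critical turn, $Y_t^i<0$, so voting is optimal. In a noncritical turn, (1) gives
$$X_t^i=c(Q_{t-1}-Q_{\nu(t)-1})>Q_t-Q_{\nu(t)}=V_t^i.$$
This is therefore a WPBE, with $\alpha=1-Q_{\tau-1}$.

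Take $T=3$, let $q_2$ be slightly below $cq_1/(1-c)$, and let $q_3>0$ be small enough. Then the instance is generic, $\tau=3$, and $\alpha=q_1+q_2$ is arbitrarily close to $q_1/(1-c)$. ∎

### Proof of Theorem 4.4

Write $\beta=\beta(c)$, so that $c/\beta=1-\beta$ and $\frac12\le\beta\le1-c$. Put $K_t=cq_t/\beta$. We prove by backward induction that
$$W_t^F+W_t^A\le2K_t\tag{5}$$
for $t=T+1$ and for every open turn $t$. The case $t=1$ is the theorem, and the case $t=T+1$ holds because $W_{T+1}^i=cq_{T+1}$.

Let $t$ be open. By the second part of Proposition 4.1,
$$Y_t^j\le K_t,\qquad\text{and}\qquad Y_t^j\ge0\ \Longrightarrow\ V_t^i\le\frac{cq_t}{1-c}\le K_t.\tag{6}$$

**Case 1: some voter $i$ votes for sure.** If $j$ also does, both surpluses are zero. Otherwise $W_t^j=Y_t^j\ge0$ and $W_t^i\le V_t^i$. By (6), both are at most $K_t$.

**Case 2: both wait with positive probability, and $W_t^j>X_t^j$ for some $j$.** By (4), $i$ votes with positive probability and $Y_t^j\ge W_t^j\ge0$. So $W_t^i\le V_t^i$, and again (6) bounds both surpluses by $K_t$.

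**Case 3: both wait with positive probability, and $W_t^j\le X_t^j$ for both.** Either $t=T$ or turn $t+1$ is open. The induction hypothesis and Proposition 4.1 give
$$X_t^F+X_t^A\le2cq_t+2(1-\beta)q_{t+1}.\tag{7}$$

We claim that $q_{t+1}\le K_t$. If $Y_t^j\ge0$ for some $j$, then $q_{t+1}\le V_t^i\le K_t$ by (6). Otherwise (4) gives $X_t^i\ge V_t^i\ge q_{t+1}$ for both voters. Then (7) yields $\beta q_{t+1}\le cq_t$, as claimed.

The right side of (7) is thus at most $2\beta K_t+2(1-\beta)K_t=2K_t$, which proves (5). ∎

### Proof of Theorem 4.5

**Arrivals.** Since $a>\beta(c)$, there is $\gamma>0$ such that $h(1-h)\le c-2\gamma$ for all $h\in[a,1-c]$. Choose $b\in(a,1-c)$ so close to $1-c$ that
$$(1-b)(1-c^2/2)<c.\tag{8}$$
Let $h_t=q_t/Q_{t-1}$ increase linearly from $h_1=a$ to $h_{T-1}=b$, and let $h_T=1-c/2$. Take $T$ so large that the linear increments are at most $\gamma$. For $t\le T-2$, we have $q_{t+1}=(1-h_t)h_{t+1}Q_{t-1}$ and $1-h_t>c$, so
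$$cq_t<q_{t+1}\le(c-\gamma)Q_{t-1}.\tag{9}$$

For $t\le\sqrt T$, we have $q_t\le h_t\le a+O(1/\sqrt T)$. For larger $t$, we have $q_t\le(1-a)^{\sqrt T-1}$. Hence $\max_{t\le T}q_t\le a+\varepsilon$ when $T$ is large.

The crowd consists of a *heavy* voter of weight three and a *light* voter of weight one, and at most one of them arrives. The light voter arrives only in turn $T-1$, with a small total probability $\eta\in(0,\min\{\varepsilon,q_{T-1}\})$. The heavy voter accounts for all remaining arrival probability.

**Signed tally.** By (9), the choice of $b$ and the choice of $h_T$,
$$d_1>\dots>d_{T-1}>0>d_T.$$
The instance is generic and $\tau=1$, so Theorem 4.3 proves the first part.

**Anonymous tally.** Consider the following symmetric profile.

- Nobody votes on an empty tally.
- A single vote of weight one that appears in turn $t\le T-2$ must be a bluff. While the tally is unchanged, the trailer votes exactly in critical turns. Her reply is therefore $t+1$.
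- If such a vote appears in turn $T-1$, the trailer believes that the lead is real. She votes in turn $T$ with probability $c$, and a real leader votes with probability $1-c$.
- A voter who holds her vote at a tally of one to one casts it.
- At every other nonempty tally, the winner is already determined, and a voter who holds her vote abstains.

The belief in the third item follows from Bayes' rule, as $\eta>0$. At every other decision point, the tallies identify who has voted. Beliefs are therefore consistent in the sense of [KW82]. Play at nonempty tallies is optimal by (3) and Proposition 3.4.

It remains to check empty tallies. In turn $t<T$, following the profile gives expected outcome zero. A given voter votes only if the light voter arrives, and then with probability $\frac12(1-c)+\frac12c=\frac12$. Her surplus is thus $cQ_{t-1}-c\eta/2$. In turn $T$ it is $cQ_{T-1}$.

Suppose that she votes instead. An arrival in the same turn gives her expected outcome zero. Indeed, the heavy voter's coin decides the election. So does the light voter's coin, since the rival breaks any tie. Her surplus is therefore $\mathbb E[Q_t-Q_s]$, where $s$ is the reply. This equals:

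- $q_{t+1}\le(c-\gamma)Q_{t-1}$ if $t\le T-2$, by (9);
- $Q_{T-1}-cQ_T=(1-b)(1-c^2/2)Q_{T-2}<cQ_{T-2}$ if $t=T-1$, by (8);
- $Q_T=cQ_{T-1}/2$ if $t=T$.

For small $\eta$, each is strictly below the surplus from following the profile. So the profile is a sequential equilibrium, and an informed vote is cast with probability at most $\eta<\varepsilon$. ∎

### Proof of Theorem 4.6

By Propositions 3.3 and 4.1, for $t<T$ and either voter $j$,
$$V_t^j\ge\begin{cases}Q_t-Q_{\nu(t)}&\text{if }\nu(t)<\infty,\\ Q_t-cQ_T&\text{if }\nu(t)=\infty.\end{cases}\tag{10}$$
Let $\ell$ be the last open turn. In every earlier turn, both voters wait with positive probability.

**Step 1: the last open turn.** We show that both voters vote in turn $\ell$ if it is critical, and that in any case some voter $j$ has $W_\ell^j\le cq_\ell$.

If $\ell<T$, some voter $i$ votes for sure. Her rival gets $0$ by voting. By waiting she gets $Y_\ell^j\le\min\{cq_\ell,\ d_{\nu(\ell)}-d_\ell\}$, which is negative if $\ell$ is critical. Both claims follow.

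Now let $\ell=T$. Under (a), both vote, by Proposition 3.4. Under (b), turn $T$ is not critical, and $W_T^F+W_T^A\le2cQ_{T-1}=2cq_T$.

Finally, suppose that (c) holds and (a) fails. Then $\rho<c$, so $\nu(T-1)=\infty$. Choose $j$ with $W_T^j\le cQ_{T-1}$, and let $p<1$ be her rival's probability of voting in turn $T-1$. Proposition 4.2, condition (c) and (10) give
$$W_{T-1}^j\le(1-p)\,cQ_{T-2}<(1-p)(Q_{T-1}-cQ_T)\le(1-p)V_{T-1}^j.$$
This contradicts (4), so this case cannot occur.

**Step 2: earlier turns.** We have $d_{\nu(t)}\le(1-c)Q_t=d_t+cq_t$, and surpluses in open turns are nonnegative. So Proposition 4.2 gives, for both voters,
$$W_t^i\le cq_t+W_{t+1}^i\qquad(t<\ell).\tag{11}$$

Suppose that a critical turn precedes $\ell$. Let $t$ be the last such turn, and put $\sigma=\nu(t)\ge\ell$. For the voter $j$ of Step 1, iterating (11) gives
$$cq_t+W_{t+1}^j\le c(Q_{t-1}-Q_{\ell-1})+W_\ell^j.$$
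The last term is zero if $\sigma=\ell$, and is at most $cq_\ell$ otherwise. There are two cases.

- If $\sigma$ is finite, the right side is at most $c(Q_{t-1}-Q_{\sigma-1})$. By (1), this is less than $Q_t-Q_\sigma$.
- If $\sigma=\infty$, it is at most $cQ_{t-1}-cQ_T$. Since $d_t>0$, this is less than $Q_t-cQ_T$.

In both cases, (10) gives $cq_t+W_{t+1}^j<V_t^j$. Since $d_\sigma<d_t$, Proposition 4.2 now contradicts (4). Hence $\ell\le\tau$, and by Step 1 both vote in turn $\tau$ if it is open.

**Step 3: abstention.** By (2), we may assume that $\tau$ is finite. If $\ell=\tau$, both surpluses in turn $\ell$ are zero.

If $\ell<\tau$, some voter votes for sure in turn $\ell$. If her rival waits with positive probability, Bayes' rule tells the rival that a lone vote is a bluff, and she replies in turn $\tau$ by (3). So both vote unless the uninformed voter arrives before $\tau$.

In either case, $W_\ell^F+W_\ell^A\le2c(Q_{\ell-1}-Q_{\tau-1})$. Together with (11), this gives $2c\alpha\le2c(1-Q_{\tau-1})$, and (2) completes the proof. ∎

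### Proof of Theorem 4.7

If $\rho>2c-1$, condition (a) of Theorem 4.6 holds. If $\rho<(1-c)/c$, then $d_{T-1}\ge(1-c)\kappa-c\delta>c\rho\kappa$ for small $\delta$, so condition (c) holds. This proves the first part. The final assertion holds because $(1-c)/c<2c-1$ is equivalent to $2c^2>1$.

Now let $(1-c)/c<\rho\le2c-1$. For small $\delta$, we have $d_{T-1}>0>d_T$. Thus turn $T-1$ is critical and turn $T$ is not.

**Strategies.** Nobody votes on an empty tally. A voter who holds her vote casts it at a tally of one to one, and abstains when she is two votes behind. While a lead that appeared in turn $t$ is unchanged, play is as follows.

- *Late leads, $t\in\{T-2,T-1\}$.* The trailer believes that the lead is real. Both wait until turn $T$, and then mix as in Proposition 3.4.
- *Early leads, $t\le T-3$.* A real leader votes in turn $t+1$. If she fails to do so, she waits thereafter. In turn $t+1$, the trailer believes that the lead is real, and waits. From turn $t+2$ on, she believes that it is a bluff, and votes exactly in critical turns.

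These beliefs are limits of Bayesian beliefs under trembles. Give probability $\xi^2$ to a real leader's failure to vote after an early lead, give probability $\xi$ to every other mistake, and let $\xi\to0$.

**Nonempty tallies.** After a late lead, an earlier vote gives the leader $1-c$ and the trailer $-1-c$. So Proposition 3.4 shows that play is optimal.

After an early lead, the trailer expects to lose in turn $t+1$, and her later play is optimal by (3). A real leader gets $1-c$ by voting. If she waits in turn $t+1$, the trailer replies by turn $T-1$ and the leader must break the tie, which also gives $1-c$. In later turns, waiting gives her at least $1-c$.

**Empty tallies.** In turn $T$, abstaining is optimal because $(1+\rho)/2\le c$.

On the equilibrium path, the expected number of informed votes is one if the uninformed voter arrives before turn $T$, and zero otherwise. Hence $\alpha=(1+\kappa)/2$. Following the profile in turn $t<T$ gives surplus
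$$cQ_{t-1}-\tfrac c2(Q_{t-1}-\kappa)\ge c\kappa.$$

Voting instead gives $\mathbb E[Q_t-Q_s]$, where $s$ is the reply, because an arrival in the same turn gives expected outcome zero. For a late lead, this is
$$Q_t-cQ_T\le\delta+(1-c\rho)\kappa,$$
which is below $c\kappa$ for small $\delta$, since $1-c\rho<c$.

For an early lead, $s=\nu(t+1)\le T-1$. The inequality $d_s\ge d_{t+2}$ reads
$$(1-c)(Q_{t+1}-Q_{s-1})+q_s\le q_{t+2}\le\delta.$$
Therefore $Q_t-Q_s\le\delta+\delta/(1-c)$, which is also below $c\kappa$ for small $\delta$. The profile is thus a sequential equilibrium. ∎
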